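# A Short Proof of the Convergence and Privacy Bounds for Quantized Federated Learning with Binomial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the guarantees given by Sonee and Rini for federated learning (FL) over a multiple access channel (MAC) under local differential privacy (LDP) are derived by a short argument. The privacy proof rests on one observation: near its mean, the logarithm of the binomial mass function becomes convex when a quadratic is added. This replaces the expansion of the privacy loss and the concentration bounds for its terms. The original privacy claim is shown to be false for large $\epsilon$, so it cannot be proved literally. We prove it, with the original formula and one hypothesis fewer, whenever $\epsilon\le1.8$, and whenever $\epsilon\le4.7$ and $\delta\le10^{-2}$. For arbitrary $\epsilon$ we prove a corrected bound with one additional term, whose order is necessary. The convergence bound is recovered with a smaller constant.

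## I. Introduction

In FL, clients train a model by sending gradients to a parameter server (PS). A rate-limited link forces the gradients to be quantized, and privacy then calls for discrete noise. Binomial noise was analyzed for scalar queries in [4], and for quantized vectors by Agarwal et al. [2]. Sonee and Rini [1] use it over a MAC in a scheme called BinLDP-QSGD. Their Theorem 1 bounds the convergence rate and the privacy level of this scheme, and their Theorem 2 turns these bounds into a rate allocation problem.

The privacy proof in [1] follows [2]. It bounds the log-likelihood ratio through [2, Lemma 5] and splits the result into three sums. The linear sum is handled by Bernstein's inequality, and the nonlinear remainder by a second concentration result, [2, Lemma 6]. A refined estimate of the same type appears in [3]. Shorter arguments, such as [4] and [5, App. D.2], treat fair coins and have a larger leading constant. Numerical accounting [6] and exact scalar trade-off curves [7] are also available, but they do not give the closed form of [1].

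*Contributions:* We give a complete proof whose only cited tool is Bernstein's inequality, applied only to sums of Bernoulli variables. The privacy loss is never expanded, so there is no remainder to control. Instead, convexity compares the noise probabilities at three collinear lattice points, and the comparison is summed. We also show where the original statement fails and repair it.

The closest earlier argument is the analysis of Skellam noise by Agarwal, Kairouz and Liu [8]. They use the same three-point comparison, which imitates completing the square for Gaussian noise [9, Prop. 5], and establish it through Bessel function estimates and a case analysis. As they note, binomial noise has no finite Rényi privacy guarantee. What is added here is that the comparison holds for binomial noise on a window, by a single second difference, and that this suffices for the constants of [1].

Three further ingredients are borrowed. The conversion inequality with the constant $a_k$ below is from [9, Prop. 12]. Coupling the two quantizers is the idea of [2]. The gradient descent recursion is the standard one of [10].

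*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_\wp$ for the $\wp$-norm, and $\Phi$ for the standard normal distribution function. Floors and additions of scalars act on vectors coordinatewise. The client index $i$ and the iteration index $t$ are dropped when they are fixed.

## II. System Model and Problem Formulation

### A. FL model with efficiency and privacy

The model is that of [1]. There are $n$ clients, who minimize a loss $\bar\ell$ with minimizer $\mathbf w^*\in\mathbb R^d$, starting from $\mathbf w_0$. At iteration $t\in[T]$, client $i$ computes at $\mathbf w_{t-1}$ a gradient $\mathbf g_i^t$ with $\|\mathbf g_i^t\|_2\le D^t$. Given the past, the average $\mathbf g^t$ of these gradients has mean $\nabla\bar\ell(\mathbf w_{t-1})$. Each client sends an independently randomized message $\mathbf m_i^t$, and the PS sets

$$\mathbf w_t=\mathbf w_{t-1}-\gamma_t\bar{\mathbf g}^t,\qquad \bar{\mathbf g}^t=\frac1n\sum_{i\in[n]}\mathbf m_i^t .$$

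A client's mechanism $\mathbf g\mapsto\mathbf m(\mathbf g)$ is $(\epsilon,\delta)$-LDP if, for all events $\mathcal A$ and all $\mathbf g,\mathbf g'$ of Euclidean norm at most $D$,

$$\Pr(\mathbf m(\mathbf g)\in\mathcal A)\le e^{\epsilon}\Pr(\mathbf m(\mathbf g')\in\mathcal A)+\delta. \tag{1}$$

This property persists when $\epsilon$ or $\delta$ is increased.

### B. Optimization setting

A client with $l$ quantization levels and $m$ binomial trials sends one of $(l+m)^d$ messages. With $N$ channel uses and MAC sum-capacities $C_{\mathcal S}$, the communication constraint is

$$\sum_{i\in\mathcal S}d\log_2(l_i^t+m_i^t)\le NC_{\mathcal S},\qquad \mathcal S\subseteq[n]. \tag{2}$$

As in [1], decoding is taken to be error-free under (2). The aim is to choose $l_i^t$ and $m_i^t$ so as to minimize the convergence bound under (2) and a privacy budget $\Delta_\epsilon$.

### C. Preliminaries

The loss is differentiable and $\lambda$-strongly convex on a convex set containing $\mathbf w^*$ and the iterates, and it is $\mu$-smooth with respect to $\mathbf w^*$. These assumptions are used in the form

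$$\nabla\bar\ell(\mathbf w)\cdot(\mathbf w-\mathbf w^*)\ge\lambda\|\mathbf w-\mathbf w^*\|_2^2,\qquad \bar\ell(\mathbf w)-\bar\ell(\mathbf w^*)\le\frac\mu2\|\mathbf w-\mathbf w^*\|_2^2. \tag{3}$$

## III. Main Results

### A. Multi-level QSGD

Fix $G>0$ and $l\ge2$, and let $s=2G/(l-1)$. Each coordinate of $\mathbf g$ is clipped to $[-G,G]$. The vector $(\mathbf g+G)/s$ is then rounded to $\mathbf r\in\{0,\dots,l-1\}^d$, each coordinate going to an adjacent integer independently and without bias.

We take $0<\delta<1/2$, since an $(\epsilon,2\delta)$ guarantee is otherwise trivial. With $\rho=D(l-1)/G$ and $\Lambda=\ln(2/\delta)$, the sensitivity parameters of [1] are

$$\Delta_\infty=l+1,\qquad \Delta_1=\sqrt d\,\rho+\sqrt{2\sqrt d\,\rho\Lambda}+\tfrac43\Lambda,\qquad \Delta_2=\rho+\sqrt{\Delta_1+2\sqrt d\,\rho\Lambda}.$$

### B. Binomial privacy-preserving mechanism

Let $\mathbf Z$ have independent $\mathrm{Bin}(m,p)$ coordinates. The message is

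$$\mathbf m=-G+s(\mathbf r+\mathbf Z-mp).$$

Put

$$\sigma^2=mp(1-p),\qquad L=\ln\frac{1.25}{\delta},\qquad K=\ln\frac{10d}{\delta}.$$

The privacy claim of [1, Thm. 1] is that, if

$$\sigma^2\ge\max\{23K,\ 2\Delta_\infty/s\}, \tag{4}$$

then the mechanism is $(\epsilon_0,2\delta)$-LDP for

$$\epsilon_0=\frac{\Delta_2\sqrt{2L}}{\sigma}+\frac{\Delta_2c_p\sqrt{2\ln\frac{10}\delta}+\Delta_1b_p}{\sigma^2(1-\delta/10)}+\frac{\Delta_\infty\left(\frac23L+d_p\ln\frac{20d}\delta\ln\frac{10}\delta\right)}{\sigma^2}. \tag{5}$$

The constants come from [2] and are restated in [3]. We need only that $c_p\ge0$ and

$$b_p=\tfrac23\big(p^2+(1-p)^2\big)+|1-2p|,\qquad d_p=\tfrac43\big(p^2+(1-p)^2\big).$$

Those references write $1-2p$, which is the same for $p\le1/2$. For $p>1/2$ the absolute value is the appropriate reading: exchanging $p$ and $1-p$ only reflects the noise, whereas the signed expression can make (5) negative.

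Finally, define

$$H_t=\sum_{i\in[n]}\frac{d\,(G^t)^2}{n^2(l_i^t-1)^2}\Big[p(1-p)m_i^t+\frac14\Big],\qquad a_k=\max_{y\ge0}\,y^k(1-y)=\frac{k^k}{(k+1)^{k+1}}.$$

The sequence $a_k$ decreases, with $a_1=1/4$ and $a_2=4/27$.

**Theorem 1.** BinLDP-QSGD has the following properties.

**(a)** Let $\gamma_t=1/(\lambda t)$, and let the gradient coordinates lie in $[-G^t,G^t]$, as the unbiasedness used in [1] requires. Then

$$\big|\mathbb E[\bar\ell(\mathbf w_T)]-\bar\ell(\mathbf w^*)\big|\le\frac{2\mu}{\lambda^2T^2}\sum_{t=1}^T\Big(H_t+\frac{(D^t)^2}{4}\Big). \tag{6}$$

**(b)** Let $\sigma^2\ge23K$. A client's mechanism is $(\epsilon_0,2\delta)$-LDP if $\epsilon_0\le1.8$, or if $\epsilon_0\le4.7$ and $\delta\le10^{-2}$. More generally, whenever $k=\lfloor2L/\epsilon_0\rfloor\ge1$, it is $(\epsilon_0,\delta')$-LDP with

$$\delta'=\big(0.7+0.8\,a_ke^{\epsilon_0/2}\big)\,\delta. \tag{7}$$

**(c)** Let $\sigma^2\ge\max\{23K,\,2\Delta_\infty\}$. Whatever the size of $\epsilon_0$, the mechanism is $(\epsilon_0+6\Delta_2^2/\sigma^2,\ \delta)$-LDP.

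*Proof:* See the Appendix. ∎

**Remark 1.** The convergence bound of [1] is (6) with $(D^t)^2$ in place of $(D^t)^2/4$. Part (b) is the privacy claim of [1] without the second condition in (4). It covers the range $\epsilon\le1$ in which the Gaussian formula underlying (5) is classically stated (see [11]), and the operating point $(4,10^{-2})$ of [1]. Sec. IV shows that some upper limit on $\epsilon_0$ is unavoidable.

**Remark 2.** The hypothesis of (c) follows from (4) when $s\le1$. Since $\Delta_\infty$ is already measured in quantization steps, $\sigma^2\ge2\Delta_\infty$ is the condition that corresponds to [2, Thm. 1].

### C. Results for the optimization problem

The allocation rule of [1, Thm. 2] now follows in the range of part (b).

**Theorem 2.** Let $\Delta_\epsilon\le1.8$, or let $\Delta_\epsilon\le4.7$ and $\delta\le10^{-2}$. Consider the integers $l_i^t\ge2$, $m_i^t\ge1$ that satisfy (2), (4) and $\epsilon_0\le\Delta_\epsilon$ for every client and iteration. Every such choice is $(\Delta_\epsilon,2\delta)$-LDP in each iteration. The choices minimizing (6) are those that minimize $H_t$ for each $t$.

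*Proof:* Privacy is Theorem 1(b). The bound (6) is increasing in each $H_t$, and no constraint links different iterations. ∎

For larger budgets the same proof applies with the privacy constraints of Theorem 1(c).

## IV. Numerical Counterexamples

Both examples use $d=1$, $p=1/2$, $\delta=10^{-2}$ and $D=G$. The inputs $G$ and $-G$ are quantized to $r=l-1$ and $r=0$.

*The formula (5) fails for large $\epsilon_0$.* Fix an integer $a\ge3$. For integers $\sigma\to\infty$, take

$$m=4\sigma^2,\qquad l=a\sigma+1,\qquad G=2a^2.$$

Then $s=4a/\sigma$ and $2\Delta_\infty/s=\sigma^2/2+\sigma/a$, so both (4) and the hypothesis of (c) eventually hold. Since $\Delta_2/\sigma\to a$ and $\Delta_1,\Delta_\infty=O(\sigma)$, we have $\epsilon_0\to a\sqrt{2\ln125}$. By the central limit theorem, the event $\{r+Z\ge m/2+c\sigma\}$ has limiting probabilities $\Phi(a-c)$ and $\Phi(-c)$ under the two inputs.

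For $a=3$ and $c=4.6$, the limit of $\epsilon_0$ is below $9.33$, and

$$\Phi(-1.6)>0.054>0.025+0.02>e^{9.33}\,\Phi(-4.6)+2\delta .$$

Hence the mechanism is not $(\epsilon_0,2\delta)$-LDP for large $\sigma$. The example applies equally to [2, Thm. 1]. It is the binomial counterpart of a known failure of the classical Gaussian formula [11].

For general $a$, take $c=a$ and use $\Phi(-a)\le\frac12e^{-a^2/2}$. Any valid $(\epsilon,2\delta)$ guarantee then has $\liminf\epsilon\ge a^2/2+\ln0.96$. Letting $a$ grow shows that the constant $6$ in (c) cannot be lowered below $1/2$. This term is lost in [1] because the log-likelihood ratio is estimated there under the distribution in its denominator, whereas (1) calls for the numerator.

*Condition (4) alone gives no finite $\epsilon$.* Choose $m$ with $\sigma^2\ge23K$, and take $l=m+2$ and $G\ge(l^2-1)/\sigma^2$. Then (4) holds, but the two output distributions have disjoint supports. So the hypothesis of (c) cannot be replaced by (4).

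## V. Conclusion

The privacy analysis of BinLDP-QSGD was reduced to one second difference of the binomial log-probabilities, and its convergence analysis to a telescoping sum. The privacy formula of [1] was confirmed for moderate $\epsilon$, refuted for large $\epsilon$, and corrected in general. The exact point at which it stops being valid was not determined. For $\delta=10^{-2}$, that point lies between $4.7$ and $9.33$.

## Appendix

### A. Proof of Theorem 1(a)

The rounding errors and noise terms are independent and centered, with variance at most $s^2(\frac14+\sigma^2)$ per client and coordinate. Since $s^2=4G^2/(l-1)^2$, we get $\mathbb E\|\bar{\mathbf g}^t\|_2^2\le4H_t+(D^t)^2$.

Let $e_t=\lambda^2\,\mathbb E\|\mathbf w_t-\mathbf w^*\|_2^2$. Expanding the square and using (3),

$$t^2e_t\le(t^2-2t)\,e_{t-1}+\mathbb E\|\bar{\mathbf g}^t\|_2^2\le(t-1)^2e_{t-1}+4H_t+(D^t)^2 .$$

Summing gives $T^2e_T\le\sum_{t\le T}\big(4H_t+(D^t)^2\big)$, and the second inequality in (3) yields (6). ∎

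(If the iterates are numbered so that the output is $\mathbf w_{T-1}$, the bound of [1] still follows when $D^t$ is constant or nonincreasing. Indeed, (3) gives $e_{T-1}\le(D^T)^2$, so $T^2e_{T-1}\le(T-1)^2e_{T-1}+2\sum_{t\le T}(D^t)^2$.)

### B. Lemmas for the privacy analysis

**Lemma 1** (Bernstein's inequality [12, Ch. 2]). If $S$ is a sum of independent Bernoulli variables and $\operatorname{Var}S\le\nu$, then for $b>0$ each of $\Pr(S-\mathbb ES\ge b)$ and $\Pr(S-\mathbb ES\le-b)$ is at most $\exp\big(-b^2/(2\nu+2b/3)\big)$.

The next lemma is the core of the proof. Write $\kappa=\max\{p,1-p\}$.

**Lemma 2** (Shifted binomial noise). Let $\mathbf v\in\mathbb Z^d$ with $\|\mathbf v\|_\infty\le\Delta_\infty$. Let $h>0$ and an integer $k\ge1$ satisfy

$$V:=\sigma^2-\kappa(h+k\Delta_\infty)>0.$$

Then for all $\epsilon\ge0$ and $\mathcal A\subseteq\mathbb Z^d$,

$$\Pr(\mathbf Z\in\mathcal A)-e^\epsilon\Pr(\mathbf Z-\mathbf v\in\mathcal A)\le\Pr(\|\mathbf Z-mp\|_\infty>h)+a_ke^{J},$$

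where

$$J=\frac{k(k+1)\|\mathbf v\|_2^2}{2V}-k\epsilon .$$

*Proof:* Let $f$ be the mass function of $\mathrm{Bin}(m,p)$, and let $I$ be the set of integers within $h+k\Delta_\infty=(\sigma^2-V)/\kappa$ of $mp$. Both $mp$ and $m(1-p)$ are at least $\sigma^2/\kappa$. So every $x\in I$ has $x\ge mpV/\sigma^2>0$ and $m-x\ge m(1-p)V/\sigma^2>0$, and

$$\ln\frac{f(x)^2}{f(x-1)f(x+1)}=\ln\Big(1+\frac1x\Big)+\ln\Big(1+\frac1{m-x}\Big)\le\frac1x+\frac1{m-x}\le\frac1V .$$

Thus $\varphi(x)=\ln f(x)+x^2/(2V)$ is a convex sequence on $I$.

Let $\mathbf z\in\mathbb Z^d$ satisfy $\|\mathbf z-mp\|_\infty\le h$. The points $z_j-kv_j$, $z_j$ and $z_j+v_j$ lie in $I$, so

$$(k+1)\varphi(z_j)\le\varphi(z_j-kv_j)+k\,\varphi(z_j+v_j).$$

Sum over $j$, using $(z-kv)^2+k(z+v)^2-(k+1)z^2=k(k+1)v^2$. For $F(\mathbf z)=\prod_jf(z_j)$, this gives

$$\frac{F(\mathbf z)^{k+1}}{F(\mathbf z+\mathbf v)^k}\le e^{J+k\epsilon}\,F(\mathbf z-k\mathbf v).$$

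Now apply $1-y\le a_ky^{-k}$ with $y=e^\epsilon F(\mathbf z+\mathbf v)/F(\mathbf z)$ to obtain

$$F(\mathbf z)-e^\epsilon F(\mathbf z+\mathbf v)\le a_ke^{J}F(\mathbf z-k\mathbf v).$$

For all other $\mathbf z$, the left side is at most $F(\mathbf z)$. Sum over $\mathbf z\in\mathcal A$ and use that a translate of $F$ has total mass one. ∎

**Lemma 3** (Coupled quantizers). The quantizations $\mathbf r,\mathbf r'$ of two gradients of norm at most $D$ can be coupled so that, with probability at least $1-\delta/2$, the difference $\mathbf v=\mathbf r-\mathbf r'$ satisfies $\|\mathbf v\|_\wp\le\Delta_\wp$ for $\wp=1,2,\infty$.

*Proof:* Clipping does not increase norms, so assume it has been done. Put $\mathbf x=(\mathbf g+G)/s$, $\mathbf x'=(\mathbf g'+G)/s$ and $u_j=|x_j-x_j'|$. Then $\|\mathbf u\|_2\le2D/s=\rho$. With a single $\mathbf U$ uniform on $[0,1)^d$, set

$$\mathbf r=\lfloor\mathbf x+\mathbf U\rfloor,\qquad \mathbf r'=\lfloor\mathbf x'+\mathbf U\rfloor .$$

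These have the required distributions, and $\|\mathbf v\|_\infty\le l-1$.

The number $|v_j|$ counts the integers in a uniformly shifted half-open interval of length $u_j$. Hence $|v_j|=\lfloor u_j\rfloor+\xi_j$, where the $\xi_j$ are independent Bernoulli variables of mean $u_j-\lfloor u_j\rfloor$. So the mean and variance of $\|\mathbf v\|_1$ are at most $\|\mathbf u\|_1\le\nu:=\sqrt d\,\rho$.

The number $b=\Delta_1-\nu=\sqrt{2\nu\Lambda}+\frac43\Lambda$ satisfies $b^2\ge\Lambda(2\nu+2b/3)$. By Lemma 1, $\|\mathbf v\|_1\le\Delta_1$ except with probability at most $e^{-\Lambda}=\delta/2$. When this bound holds,

$$\|\mathbf v\|_2\le\|\mathbf u\|_2+\Big(\sum_j\xi_j\Big)^{1/2}\le\rho+\sqrt{\Delta_1}\le\Delta_2. \qquad ∎$$

### C. Proof of Theorem 1(b) and (c)

*Reduction.* The message is a fixed function of $\mathbf r+\mathbf Z$. Condition on the coupled pair of Lemma 3, and suppose that $\mathbf v$ obeys the three bounds. We may assume $\mathbf v\ne0$, since otherwise the two conditional distributions coincide.

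Take $h=\frac32\sigma\sqrt K$. From $\sigma^2\ge23K$ we get $h\le0.32\sigma^2$, and so $2\sigma^2+2h/3\le\frac94\sigma^2$. Lemma 1 then gives

$$\Pr(\|\mathbf Z-mp\|_\infty>h)\le2de^{-K}=\delta/5 .$$

Apply Lemma 2 and average over the coupling, whose failure costs $\delta/2$. If $V>0$ and $J\le J_0$ for all such $\mathbf v$, the mechanism is therefore

$$\big(\epsilon,\ 0.7\delta+a_ke^{J_0}\big)\text{-LDP}. \tag{8}$$

It remains to insert the constants of (5).

*A lower bound on $\epsilon_0$.* We have $b_p=\frac43\kappa^2+\frac13(2\kappa-1)\ge\frac43\kappa^2$ and $d_p\ge\frac23$. Since $K\ge L$ and $K\ge\ln20$,

$$\ln\tfrac{20d}\delta\,\ln\tfrac{10}\delta=(K+\ln2)(L+\ln8)\ge(K+\ln16)L,\qquad \tfrac23(1+K+\ln16)\ge\tfrac38K+3 .$$

Dropping the term with $c_p$ from (5), we obtain

$$\epsilon_0\ge\frac{\|\mathbf v\|_2\sqrt{2L}}\sigma+\frac{\frac43\kappa^2\Delta_1+\left(\frac38K+3\right)L\Delta_\infty}{\sigma^2}. \tag{9}$$

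By the AM–GM inequality and $\|\mathbf v\|_2^2\le\Delta_1\Delta_\infty$,

$$\tfrac43\kappa^2\Delta_1+\tfrac38KL\Delta_\infty\ge\kappa\sqrt{2KL}\,\|\mathbf v\|_2 .$$

Put $\tau^2=\sigma^2-\kappa h=(1-x)\sigma^2$, where $0\le x\le0.32$. On this interval,

$$(1-x)\big(1+\tfrac23x\big)^2=1+\tfrac x9(3-8x-4x^2)\ge1.$$

Thus $1/\tau\le1/\sigma+\kappa\sqrt K/\sigma^2$. Also $2/\tau^2\le3/\sigma^2$, so (9) implies

$$\epsilon_0\ge\frac{\|\mathbf v\|_2\sqrt{2L}}{\tau}+\frac{2L\Delta_\infty}{\tau^2}. \tag{10}$$

*Part (b).* Let $y=2L/\epsilon_0$ and $k=\lfloor y\rfloor\ge1$. Then $V\ge\tau^2-y\Delta_\infty$, and (10) gives

$$\epsilon_0^2V\ge\epsilon_0\tau\Big(\epsilon_0\tau-\frac{2L\Delta_\infty}\tau\Big)\ge2L\|\mathbf v\|_2^2 .$$

Hence

$$V>0\qquad\text{and}\qquad\frac{\|\mathbf v\|_2^2}{2V}\le\frac{L}{y^2}. \tag{11}$$

Take $\epsilon=\epsilon_0=2L/y$. Since $(y-k)^2\le y-k$,

$$J\le-L+L\,\frac{(y-k)^2+k}{y^2}\le-L+\frac Ly=-L+\frac{\epsilon_0}2 .$$

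As $e^{-L}=0.8\delta$, statement (8) becomes (7).

Finally, $\delta'\le2\delta$ whenever $a_ke^{\epsilon_0/2}\le1.625$. If $\epsilon_0\le1.8$, then $2L>2\ln2.5>1.8$, so $k\ge1$, and $e^{0.9}/4<1$. If $\epsilon_0\le4.7$ and $\delta\le10^{-2}$, then $L>4.8$, so $k\ge2$, and $\frac4{27}e^{2.35}<1.56$. ∎

*Part (c).* Keep $y=2L/\epsilon_0$, and take $k=\max\{1,\lfloor y\rfloor\}$ and $\epsilon=\epsilon_0+6\Delta_2^2/\sigma^2$. By (9) and $K\ge\ln20>8/3$, we have $\epsilon_0\ge4L\Delta_\infty/\sigma^2$, that is, $y\Delta_\infty\le\sigma^2/2$. Together with the hypothesis $\Delta_\infty\le\sigma^2/2$, this gives $k\Delta_\infty\le\sigma^2/2$. Therefore $V\ge0.18\sigma^2>\sigma^2/6$, so that $\epsilon\ge\epsilon_0+\|\mathbf v\|_2^2/V$ and

$$J\le\frac{k(k-1)\|\mathbf v\|_2^2}{2V}-k\epsilon_0 .$$

If $y<1$, the right side equals $-\epsilon_0<-L$. If $y\ge1$, then by (11) it is at most $-L+L\big((y-k)^2-k\big)/y^2\le-L$. So (8) holds with $J_0=-L$, and $0.7\delta+\frac14\cdot0.8\delta<\delta$. ∎
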